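# Two partisans in a large society: a sharp threshold under confirmation bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study the model of Fernandes (2023) when agents share the same confirmation bias and two consensuses are possible. I ask whether one left and one right partisan of strength $\tau$, placed at random in a society of size $n$, still affect the consensus when $n$ is large. Let $q\in(0,\frac12)$ be the probability that a lone centrist ends on the wrong side, averaged over the two ways of breaking ties. First, on a line ($m=1$) or an $m$-dimensional torus with $1\ll\tau\ll n^{1+2/m}$, the probability of the less-biased consensus tends to one if and only if $q\le q_m$. The constant $q_m$ is explicit, with $q_1\approx0.32$. Above it the partisans have no limiting effect. At or below it, one sufficiently strong partisan on the true side defeats any number of equally strong, well-separated opponents, with error probability $\exp(-\Theta(\tau^{2/(m+2)}))$. Second, if the mixing time is $n^{o(1)}$ and $\tau\le n^{1-\delta}$ for some $\delta>0$, two partisans achieve no more in the limit than a favorable tie-breaking rule. Finally, I construct a directed network in which they succeed for every $q$, provided $\tau$ diverges at most polynomially.

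## 1. Introduction

People tend to read ambiguous evidence in favor of what they already believe. When everybody follows the same news, this habit can trap a whole society. A few misleading reports about a vaccine make everyone skeptical, and each unclear report that follows is taken as further ground for doubt. Friends are no help, since they have made the same mistake.

Fernandes (2023) models this situation and finds two possible consensuses, one less biased than the other. The probability $p$ of reaching the better one is studied by simulation in networks of at most four agents. One left and one right partisan are placed at random among centrists, and they often raise $p$. In this study, I ask whether two partisans can still matter when the society is large.

The natural guess is that they cannot. Partisans have skewed priors, but they listen to their neighbors like everyone else. In a regular network each has influence $1/n$, and their priors cancel exactly in the social average. However, a converted neighbor starts to read ambiguous signals in the partisan's favor. A group of converts therefore produces conviction in its interior while losing it across its boundary. Which effect wins depends on the network and on one number, the error probability $q$ of a lone centrist with ties treated symmetrically.

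On lines and tori, I find the exact threshold. Suppose partisanship satisfies $1\ll\tau\ll n^{1+2/m}$, where $m$ is the dimension. Then $p\to1$ if $q\le q_m$, and otherwise $p$ tends to its value for a lone individual. For the parameters simulated by Fernandes, two partisans raise average accuracy from 70% to nearly 100% on a long line, and leave it at 70% on a large two-dimensional torus.

Two further results cover other networks. On any network, a random pair of partisans of strength $n^{o(1)}$ can make $p\to1$ only if the mixing time is at least a power of $n$. On a suitable directed hierarchy, they make $p\to1$ for every $q$, provided their strength diverges at most polynomially.

Section 2 discusses related work and Section 3 sets out the model. Section 4 treats lines and tori, Section 5 treats other networks, and Section 6 concludes. Appendix A collects auxiliary results and Appendix B proves the propositions.

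## 2. Literature review and contribution

The closest work is Fernandes (2023), whose model I use unchanged. It combines the interpretation rule of Fryer, Harms and Jackson (2019) with social averaging as in Jadbabaie et al. (2012). The random-walk analysis of a single biased individual goes back to Rabin and Schrag (1999), and Lemma 1 below is a calculation of that kind. I know of no earlier analytic result on $p$ for large networks with partisans in this model.

Sikder et al. (2020) study agents who reject incongruent messages from their neighbors, and observe that opposed biased camps can offset each other. Their camps are positive fractions of the population. Single agents can control a consensus when they never update, as discussed by Amir et al. (2021). Under linear averaging, by contrast, the bounded initial opinion of an agent with vanishing influence has a vanishing effect (Golub and Jackson, 2010). The partisans studied here update normally and have vanishing influence, yet they can decide the outcome.

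The idea of a threshold for spreading from a finite group is that of Morris (2000). Ellison (1993) showed that local interaction speeds the spread of a risk-dominant action. In those coordination games agents respond to their neighbors' current actions, and Morris's threshold $1/(2m)$ for the lattice comes from counting neighbors. Here the unconverted become more entrenched every period, so converts must overcome a resistance that grows without bound. The threshold comes instead from a Brownian occupation time.

Gianni and Hulshof (1992) and Farina and Gianni (2024) construct self-similar solutions of the heat equation with a Heaviside source and initial datum $-c|z|^2$, which exist below a critical $c$. Lemma 2 uses the same profile equation with a different condition at the free boundary. My main contribution is to prove that the resulting constant is the exact threshold of the discrete random process, including the critical case and the order of the error exponent.

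## 3. The model

**Notation.** I write $f\ll g$ for $f/g\to0$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the dimension $m$ and the parameters $\theta,\mu,\gamma,b$ below, which stay fixed as society grows.

### 3.1. Network structure

There are $n$ agents on a strongly connected directed graph without loops. The matrix $\hat g$ divides each agent's attention equally among those she listens to, and $W=b\,\mathbb I+(1-b)\hat g$ with $b\in(0,1)$. The stationary distribution $\pi$ of $W$ measures *influence*. The *mixing time* $t_{\rm mix}$ is the least $t\ge1$ at which any two rows of $W^t$ are within $\frac12$ in total variation.

A *lattice of dimension $m$* is the torus $\mathbb Z_L^m$, $L\ge3$, with nearest-neighbor links. For $m=1$ this is a ring. I also count the line as a lattice of dimension 1.

### 3.2. Signals, initial beliefs and opinions

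The state is $\theta\in(0,1)$, with $\theta\ne\frac12$. The side of $\frac12$ on which it lies is the *true side*. Public signals are independent over time. Each is ambiguous with probability $\mu\in(0,1)$. An unambiguous signal equals 1 with probability $\theta$ and 0 otherwise.

Agent $i$ has a Beta belief with parameters $(\alpha_{i,t},\beta_{i,t})$ and opinion $y_{i,t}=\alpha_{i,t}/(\alpha_{i,t}+\beta_{i,t})$. *Centrists* start from $(1,1)$, *right partisans* from $(1+\tau,1)$ and *left partisans* from $(1,1+\tau)$, where $\tau\ge1$.

### 3.3. Interpretation and belief evolution

All agents have confirmation bias $\gamma\in(\frac12,1]$. Put $\psi_{i,t}=\gamma$ if $y_{i,t-1}\ge\frac12$, and $\psi_{i,t}=1-\gamma$ otherwise. Agent $i$ reads an ambiguous signal as 1 if $u_t\le\psi_{i,t}$, and as 0 otherwise. As in Fernandes (2023), the independent uniform draws $u_t$ are common to all agents. If $s_t\in\{0,1\}^n$ is the vector of signals as read, then
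$$\alpha_{t+1}=W\alpha_t+b\,s_{t+1},\qquad \beta_{t+1}=W\beta_t+b\,(\mathbf 1-s_{t+1}).$$

The two consensus values are
$$y_l=(1-\mu)\theta+\mu(1-\gamma),\qquad y_r=(1-\mu)\theta+\mu\gamma .$$
I assume throughout that $y_l<\frac12<y_r$, so that both are possible. The one on the true side is less biased, and $p$ is the probability that all opinions converge to it.

**Definition 1 (random pair).** A society has a *random pair* if one left and one right partisan occupy distinct, uniformly chosen nodes and everyone else is a centrist. In that case $p$ also averages over their locations.

## 4. Theoretical results

### 4.1. Single individual case

Define
$$a=\mu(2\gamma-1),\qquad q=\frac12-\frac{(1-\mu)\,|2\theta-1|}{2a},\qquad p_\pm=(1-q)(1\pm2aq).$$
The standing assumptions give $0<q<\frac12$.

**Lemma 1 (lone centrist).** *A lone centrist reaches the less-biased opinion with probability $p_0$, where $p_0=p_+$ if $\theta>\frac12$ and $p_0=p_-$ if $\theta<\frac12$. Both numbers lie in $(0,1)$.*

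The two cases differ only because ties are broken to the right. Their average is $1-q$, so $q$ is the lone individual's error probability once ties are treated symmetrically. A network of centrists behaves exactly like this individual.

### 4.2. Networked society

The following intuition identifies the threshold. Suppose society has taken the wrong side, apart from a ball of converts whose radius at time $s$ is $r\sqrt s$. In suitable units, an outsider has accumulated wrong conviction $qt$ by time $t$. She receives one unit of opposite conviction for each period in which a random walk from her position, run backward in time, is inside the ball. The ball can sustain its growth if these units add up to $qt$ on its boundary.

Accordingly, let $B$ be standard Brownian motion in $\mathbb R^m$, let $e_1$ be a unit vector, and set
$$F_m(r)=\int_0^1\mathbb P\big(|re_1+B_{1-s}|\le r\sqrt s\big)\,ds,\qquad q_m=\sup_{r\ge0}F_m(r).$$

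**Lemma 2 (critical constant).** *For $r>0$,*
$$F_m(r)=2r^m(m+r^2)e^{r^2/2}\int_r^\infty\frac{v^{1-m}e^{-v^2/2}}{(m+v^2)^2}\,dv .$$
*The supremum is attained at some $r_*>0$, and*
$$\frac1{2m+1+1/m}<q_m<\frac1{2m+1}.$$

In particular, $q_m$ decreases strictly with $m$. In dimension one the formula becomes
$$F_1(r)=r(1+r^2)e^{r^2/2}\int_r^\infty e^{-v^2/2}dv-r^2,$$
and numerically $q_1\approx0.3196$.

**Definition 2 (spacing).** On a torus, the *spacing* $\ell$ is the smaller of $L$ and the least graph distance between two partisans. On a line, it is the least distance from a partisan to another partisan or to an endpoint.

The main result allows any number of partisans on either side.

**Proposition 1 (sharp threshold).** *Consider lattices of a fixed dimension $m$.*

*(i) Let $q\le q_m$. There are $c,C>0$ with the following property. If $\tau\ge C$, $\ell\ge C\tau^{1/(m+2)}$ and at least one partisan is on the true side, then*
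$$\exp\big(-C\tau^{2/(m+2)}\big)\le1-p\le\exp\big(-c\tau^{2/(m+2)}\big).$$

*(ii) Let $q>q_m$. Then $p\to p_0$ along every sequence of societies with $\ell/\tau^{1/(m+2)}\to\infty$.*

The bounds in (i) do not depend on $n$. With $\tau$ and $\ell$ fixed, wrong-side partisans may make up a positive fraction of an arbitrarily large society, and a single true-side partisan still prevails with high probability. The threshold does not depend on the self-reliance $b$.

**Corollary 1 (two partisans).** *On lattices of dimension $m$ with a random pair and $1\ll\tau\ll n^{1+2/m}$,*
$$\lim_{n\to\infty}p=\begin{cases}1&\text{if }q\le q_m,\\ p_0&\text{if }q>q_m.\end{cases}$$

**Example 1.** Fernandes (2023) simulates $\gamma=1$, $\mu=0.6$ and $\theta\in\{0.2,0.8\}$. Here $q=0.3$, $p_+=0.952$ and $p_-=0.448$. The average $0.7$ agrees with the simulated single-agent value $0.702$. Moreover,
$$q_2<0.2<q<0.311<F_1(1)\le q_1 .$$
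Under the conditions of Corollary 1, average accuracy tends to 1 on lines and rings, and to $0.7$ on tori of every higher dimension. Result 5 of that paper reports that high partisanship is harmful on lines, based on three and four agents. By Proposition 1(i), this finding does not extend to large fixed $\tau$ on sufficiently long lines.

The upper restriction on $\tau$ in Corollary 1 has the right order.

**Proposition 2 (extreme partisanship).** *On lattices of dimension $m$ with a random pair, if $n\to\infty$ and $\tau\gg n^{1+2/m}$, then $p\to1$ for every $q\in(0,\frac12)$.*

Thus, as $q$ crosses $q_m$, the partisanship needed for a given accuracy in $(p_0,1)$ jumps from a constant to the order $n^{1+2/m}$.

## 5. Determining consensus type in other networks

### 5.1. Rapidly mixing networks

Converts need time to reinforce one another before their conviction is diluted. The next result quantifies this for all networks and any number of partisans.

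**Proposition 3 (dilution).** *Let $\omega$ be $\tau$ times the total influence of the partisans. Suppose that, along a sequence of societies, $\omega\,t_{\rm mix}^{\kappa}\to0$ for some fixed $\kappa>(1-q)/q$. Then*
$$p_-\le\liminf p\le\limsup p\le p_+ .$$
*If the networks are also undirected with uniformly bounded degrees, then $p\to p_0$.*

**Corollary 2 (slow mixing is necessary).** *Consider a random pair as $n\to\infty$.*

*(i) If $t_{\rm mix}=n^{o(1)}$ and $\tau\le n^{1-\delta}$ for some $\delta>0$, the conclusions of Proposition 3 hold for every $q$.*

*(ii) If $\tau=n^{o(1)}$ and $p\to1$, then $t_{\rm mix}\ge n^{q/(1-q)-o(1)}$.*

Part (i) covers complete networks and expanders. The exponent in (ii) has the right order for small $q$. Indeed, the torus of the largest dimension $m$ with $q\le q_m$ succeeds and has $t_{\rm mix}=O(n^{2/m})$, where $2/m\sim4q$ as $q\to0$.

### 5.2. Federations

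At the other extreme, nested communities that mix on widely separated time scales, in the spirit of Simon and Ando (1961), remove the threshold altogether.

**Definition 3 (federation).** The agents are the $n=2^{J+1}-1$ nodes of a complete binary tree, with leaves at height 0. Every agent other than the root listens to her parent. Every agent other than a leaf also listens to all the leaves below her.

**Proposition 4 (federations).** *In a federation every agent has influence at most $4/n$. With a random pair, if $n\to\infty$ and $1\ll\tau\le n^{O(1)}$, then $p\to1$ for every $q\in(0,\frac12)$.*

Intuitively, the converted community meets one community of its own size at a time. Their biases cancel, and the informative signals settle the contest in favor of the true side.

## 6. Conclusions

Under confirmation bias, vanishing influence does not make an agent negligible. On a large lattice, a random pair with $1\ll\tau\ll n^{1+2/m}$ either makes the less-biased consensus nearly certain or has no limiting effect, according to whether $q\le q_m$. The consensus they select is still biased, so they improve accuracy without in general producing full learning.

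I have not determined the limit of $p$ when $\tau$ is of order $n^{1+2/m}$, or the lattice threshold for adjacent partisans. It also remains open whether some undirected network has a higher threshold than the line.

## References

Amir, G., I. Arieli, G. Ashkenazi-Golan and R. Peretz (2021): "Granular DeGroot dynamics – a model for robust naive learning in social networks," arXiv:2102.11768.

Anderson, T. W. (1955): "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, 6, 170–176.

Bentkus, V. (2003): "On the dependence of the Berry–Esseen bound on dimension," *J. Statist. Plann. Inference*, 113, 385–402.

Ellison, G. (1993): "Learning, local interaction, and coordination," *Econometrica*, 61, 1047–1071.

Farina, A. and R. Gianni (2024): "Self-similar solutions for the heat equation with a positive non-Lipschitz continuous, semilinear source term," *Nonlinear Anal. Real World Appl.*, 79, 104121.

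Fernandes, M. R. (2023): "Confirmation bias in social networks," arXiv:2207.12594, version of February 2023.

Fryer, R. G., P. Harms and M. O. Jackson (2019): "Updating beliefs when evidence is open to interpretation," *J. Eur. Econ. Assoc.*, 17, 1470–1501.

Gianni, R. and J. Hulshof (1992): "The semilinear heat equation with a Heaviside source term," *European J. Appl. Math.*, 3, 367–379.

Golub, B. and M. O. Jackson (2010): "Naive learning in social networks and the wisdom of crowds," *AEJ: Microeconomics*, 2, 112–149.

Hebisch, W. and L. Saloff-Coste (1993): "Gaussian estimates for Markov chains and random walks on groups," *Ann. Probab.*, 21, 673–709.

Jadbabaie, A., P. Molavi, A. Sandroni and A. Tahbaz-Salehi (2012): "Non-Bayesian social learning," *Games Econ. Behav.*, 76, 210–225.

Lawler, G. F. and V. Limic (2010): *Random Walk: A Modern Introduction*, Cambridge University Press.

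Levin, D. A. and Y. Peres (2017): *Markov Chains and Mixing Times*, 2nd ed., AMS.

Morris, S. (2000): "Contagion," *Rev. Econ. Stud.*, 67, 57–78.

Rabin, M. and J. L. Schrag (1999): "First impressions matter: A model of confirmatory bias," *Quart. J. Econ.*, 114, 37–82.

Sikder, O., R. E. Smith, P. Vivo and G. Livan (2020): "A minimalistic model of bias, polarization and misinformation in social networks," *Scientific Reports*, 10.

Simon, H. A. and A. Ando (1961): "Aggregation of variables in dynamic systems," *Econometrica*, 29, 111–138.

## Appendix A. Auxiliary definitions and lemmas

### A.1. Reduction of the dynamics

Exchanging left and right if necessary, assume $\theta>\frac12$. The exchange alters only the tie rule, so let $\operatorname{sgn}0=1$ without it and $\operatorname{sgn}0=-1$ with it. Then $y_l=\frac12-aq$ and $y_r=y_l+a$.

Each period falls into one of three cases. With probability $y_l$ everyone reads 1 regardless of opinion. With probability $1-y_r$ everyone reads 0. With probability $a$ everyone reads the signal in favor of her own side. Code these cases by $(\xi_t,\eta_t)=(1,0),(-1,0),(0,1)$. The vector $x_t=(\alpha_t-\beta_t)/b$ satisfies
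$$x_{t+1}=Wx_t+\xi_{t+1}\mathbf 1+\eta_{t+1}\operatorname{sgn}x_t,\qquad x_0=\chi, \tag{1}$$
where $\chi=\pm\tau/b$ at right and left partisans and $\chi=0$ elsewhere. This update preserves the coordinatewise order.

Let $Z$ be the Markov chain with transition matrix $W$. Put $S_t=\sum_{s=1}^t(\xi_s-\eta_s)$ and $A_t=\{i:\operatorname{sgn}x_t(i)=1\}$. Iterating (1) gives
$$x_t(i)=W^t\chi(i)+S_t+2\sum_{s=0}^{t-1}\eta_{s+1}\,\mathbb P_i(Z_{t-1-s}\in A_s). \tag{2}$$
Almost surely,
$$S_t/t\to-2aq,\qquad \frac1t\sum_{s=1}^t\eta_s\to a. \tag{3}$$
Since $\alpha_{i,t}+\beta_{i,t}=bt+O(1)$, opinions converge to $y_r$ if all signs are eventually positive, and to $y_l$ if all are eventually negative.

A lone individual follows $X_{t+1}=X_t+\xi_{t+1}+\eta_{t+1}\operatorname{sgn}X_t$.

**Proof of Lemma 1.** The walk $X$ steps up with probability $y_r$ when positive and $y_l$ when negative. From $\frac12$ it ever reaches $-\frac12$ with probability $(1-y_r)/y_r<1$. From $-\frac12$ it ever reaches $\frac12$ with probability $y_l/(1-y_l)<1$. Hence it changes sign finitely often. The probabilities $P_\pm$ of ending positive from $\pm\frac12$ solve
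$$P_-=\frac{y_l}{1-y_l}P_+,\qquad 1-P_+=\frac{1-y_r}{y_r}(1-P_-).$$
The solution is $P_\pm=p_\pm\in(0,1)$. The walk started at 0 has the same signs as the one started at $\frac12\operatorname{sgn}0$. ∎

Call a signal sequence *typical* if (3) holds and the walks $X$ started at $0$ and $\pm\frac12$ change sign finitely often. Almost every sequence is typical. For a typical sequence, $|X_t|/t$ tends to $2aq$ or $2a(1-q)$. So there is $t_0\ge1$ with
$$\liminf|X_t|/t\ge2aq,\qquad |X_t|\ge aqt\quad(t\ge t_0). \tag{4}$$
I run all societies on the same signals. Statements valid for every typical sequence then give limits of $p$ by bounded convergence.

To compare society with the individual, start them at $\chi+z\mathbf 1$ and $z$, where $z=0$ unless stated otherwise. Let $D_t=\{i:\operatorname{sgn}x_t(i)\ne\operatorname{sgn}X_t\}$ be the set of *dissenters*, and define
$$v_t=W^t|\chi|+w_t,\qquad w_t(i)=2\sum_{s=0}^{t-1}\eta_{s+1}\,\mathbb P_i(Z_{t-1-s}\in D_s). \tag{5}$$
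Subtracting the recursions gives $|x_t(i)-X_t|\le v_t(i)$. Therefore
$$i\in D_t\ \Longrightarrow\ v_t(i)\ge|X_t|\ \text{ and }\ v_t(i)>0. \tag{6}$$
By induction, every dissenter at time $t$ is within $t$ links of a partisan.

Finally, the largest total variation distance between rows of $W^t$ is submultiplicative in $t$ (Levin and Peres, 2017, Chapter 4). Hence
$$\sum_{k\ge0}\max_{i,A}|\mathbb P_i(Z_k\in A)-\pi(A)|\le2t_{\rm mix}. \tag{7}$$

### A.2. Lattice estimates

A function on a torus lifts to a periodic function on $\mathbb Z^m$. A function on the line $\{0,\dots,n-1\}$ lifts to an even, $2(n-1)$-periodic function on $\mathbb Z$. Both lifts commute with (1). For Proposition 1, I therefore work on $\mathbb Z^m$, rescaled by $\sqrt{m/(1-b)}$ so that a step of $Z$ has identity covariance. Distinct lifted partisans are then at Euclidean distance at least $\ell$.

I use three standard facts.

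* **(H1)** For $t\ge1$, $W^t(i,j)\le Ct^{-m/2}e^{-c|i-j|^2/t}$ (Hebisch and Saloff-Coste, 1993).
* **(H2)** For each $R$ there is $c_R>0$ such that $W^t(i,0)\ge c_Rt^{-m/2}$ for $|i|\le R\sqrt t$ and all large $t$. This follows from the local limit theorem (Lawler and Limic, 2010, Chapter 2).
* **(H3)** For every ball $K$, integer $k\ge0$ and real $k'\in[k,k+2]$,
$$|\mathbb P_0(Z_k\in K)-\mathbb P(B_{k'}\in K)|\le C(k+1)^{-1/2}.$$
This is the Berry–Esseen bound for convex sets (Bentkus, 2003), combined with the $O(1/k)$ total variation distance between $B_k$ and $B_{k'}$.

**Lemma 3 (separated sources).** *Suppose distinct points of $\Lambda$ are at least $\ell$ apart, and let $d(i)$ be the distance from $i$ to $\Lambda$. Then, for $t\ge1$,*
$$\sum_{j\in\Lambda}W^t(i,j)\le C\,(t^{-m/2}+\ell^{-m})\,e^{-c\,d(i)^2/t}.$$

*Proof.* By (H1), the sum is at most $Ct^{-m/2}e^{-cd(i)^2/2t}\sum_je^{-c|i-j|^2/2t}$. At most one $j$ has $|i-j|<\ell/2$. The open balls of radius $\ell/2$ about the other points $j$ are disjoint, and $|z-i|\le2|j-i|$ on the ball about $j$. Their terms therefore sum to at most $C\ell^{-m}\int e^{-c|z-i|^2/8t}dz=C\ell^{-m}t^{m/2}$. ∎

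**Proof of Lemma 2.** Fix $r>0$. The equation
$$\tfrac12\phi''+\Big(\frac{m-1}{2\rho}+\frac\rho2\Big)\phi'-\phi=-\mathbb 1\{\rho<r\}$$
has the homogeneous solution $m+\rho^2$. By reduction of order, it is solved by $\phi=(m+\rho^2)g$, where
$$g(\rho)=\frac1{m+\rho^2}-g_0\quad(\rho\le r),\qquad g(\rho)=2r^me^{r^2/2}\int_\rho^\infty\frac{v^{1-m}e^{-v^2/2}}{(m+v^2)^2}dv\quad(\rho\ge r).$$
Choose the constant $g_0$ to make $g$ continuous. Both one-sided derivatives at $r$ equal $-2r/(m+r^2)^2$, so $\phi$ is $C^1$. It is also bounded.

Thus $U(t,z)=t\phi(|z|/\sqrt t)$ is uniformly $O(t)$ and solves $\partial_tU=\frac12\Delta U+\mathbb 1\{|z|<r\sqrt t\}$ in distributions. Uniqueness of bounded solutions and Duhamel's formula give $F_m(r)=U(1,re_1)=\phi(r)$, which is the stated formula.

Now put $Q(v)=v^{-m}e^{-v^2/2}/(m+v^2)$, so that $-Q'/Q=v+m/v+2v/(m+v^2)$. Let $V\ge r$ be a random variable with $\mathbb P(V>v)=Q(v)/Q(r)$. Substituting its density shows that
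$$F_m(r)=\mathbb E\,\frac1{2m+1+\frac12(V-m/V)^2}.$$
Hence $F_m<1/(2m+1)$, and $F_m(r)\to0$ as $r\to\infty$. Since $F_m$ is continuous with $F_m(0)=0$, it attains its maximum at some $r_*>0$.

For $r=\sqrt m$, the variable $Y=V-m/V\ge0$ has hazard rate $(-Q'/Q)/(1+m/v^2)>v\ge\sqrt m$. So $\mathbb EY^2<2/m$, and Jensen's inequality gives the lower bound. ∎

A ball of radius exactly $r_*\sqrt t$ leaves no room for noise when $q=q_m$. The next lemma adds a correction that gains at first order and loses only at second order.

**Lemma 4 (growing balls).** *For an integer $h\ge1$, put $\epsilon_t=(h/t)^{1/4}$ and $\rho_t=(r_*+\epsilon_t)\sqrt t$, and let $K_t$ be the set of sites with $|i|\le\rho_t$. There are $c_1>0$ and $M\ge2$, independent of $h$, such that for $t\ge Mh$ and $i\in K_t$,*
$$\sum_{s=h}^{t-1}\mathbb P_i(Z_{t-1-s}\in K_s)\ge t\,(q_m+c_1\epsilon_t).$$

*Proof.* The radius $\rho_s$ increases with real $s>0$. Use (H3) to compare the term $s$ with an integral over $(s-1,s]$. The sum is then at least
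$$\int_0^t\mathbb P(|i+B_{t-s}|\le\rho_s)\,ds-h-C\sqrt t.$$
The Gaussian measure of a ball decreases as its center moves away from the origin (Anderson, 1955). So I may replace $i$ by $\rho_te_1$. With $\epsilon=\epsilon_t\le1$ and $r=r_*+\epsilon$, the integral becomes
$$t\int_0^1\mathbb P\Big(|re_1+B_{1-\sigma}|\le\sqrt\sigma\,\big[r+\epsilon(\sigma^{-1/4}-1)\big]\Big)d\sigma\ \ge\ t\,(F_m(r)+c\epsilon).$$
The inequality holds because, for $\sigma\in[\frac14,\frac12]$, the additional shell has volume at least $c\epsilon$ and the Gaussian density on it is bounded below.

As $F_m$ is smooth on $(0,\infty)$ and maximal at $r_*$, we have $F_m(r)\ge q_m-C\epsilon^2$. Also $h/t=\epsilon^4$ and $t^{-1/2}\le\epsilon^2$. The sum is thus at least $t(q_m+c\epsilon-C\epsilon^2)$, and it suffices to take $M$ large. ∎

### A.3. The walk on a federation

Let $\Theta_j=\prod_{k=1}^{j-1}(2^k+1)$, with $\Theta_0=\Theta_1=1$. The height of $Z$ is a Markov chain that stays put with probability $b$. When it moves, it goes from 0 to 1 and from $J$ to 0. From $0<j<J$ it goes to $j+1$ with probability $1/(2^j+1)$, and to 0 otherwise. Its stationary law is therefore proportional to $1/\Theta_j$.

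For a walk started at height $k\le j\le J$, this gives three estimates.

* **(F1)** Height $j$ is reached by time $t$ with probability at most $(\Theta_k+t)/\Theta_j$. The first ascent succeeds with probability $\Theta_k/\Theta_j$, and each of at most $t$ later ascents with probability $1/\Theta_j$.
* **(F2)** The expected time to reach height $j$ is at most $C\Theta_j$. This follows from Wald's identity, since ascents have bounded mean duration.
* **(F3)** The height at time $t$ equals $j$ with probability at most $e^{-ct}+1/\Theta_j$. The first term bounds the probability of not yet having visited a leaf. From a leaf, stationarity gives the bound $1/\Theta_j$ at all times.

**Lemma 5 (equal halves).** *Let $H$ be a full subtree of height $j\le J$, and let $H'$ be one of its two subtrees of height $j-1$. Let $j\le t\le\Theta_{j+1}/j$. Suppose that $i\in H'$, or that $i\in H$ and $t\ge\sqrt j\,\Theta_j$. Then $\mathbb P_i(Z_t\in H')\ge\frac12-o(1)$ as $j\to\infty$, uniformly in $J$, $i$ and $t$.*

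*Proof.* The walk can leave a subtree only through the parent of its top node. By (F1) and (F3), with probability $1-o(1)$ the point $Z_t$ lies in one of the two halves of $H$.

Let $E$ be the event that the walk visits the top of $H$ by time $t$. Swapping the halves is an automorphism of the network. The strong Markov property therefore gives $\mathbb P_i(Z_t\in H',E)=\frac12\mathbb P_i(E)-o(1)$. If $i\in H'$, then $Z_t\in H'$ whenever $E$ fails. In the other case, $\mathbb P_i(E)\to1$ by (F2). ∎

## Appendix B. Proofs of main propositions and corollaries

For Proposition 1, write $T=\tau^{2/(m+2)}$ and let $\Lambda$ be the set of lifted partisans.

### Proof of Proposition 1(i)

Put a right partisan at the origin. Use the notation of Lemma 4, enlarging $M$ so that $ac_1t\epsilon_t=ac_1h(t/h)^{3/4}>h$ for $t\ge Mh$. Set $h=\lfloor\delta T\rfloor$, where the constant $\delta>0$ is chosen in Step 2. I show that, with high probability, $K_t\subset A_t$ for all $t\ge h$.

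*Step 1: the other partisans.* Let $t\ge h$ and $i\in K_t$, so that $|i|\le(r_*+1)\sqrt t$. The squared distance from $i$ to $\Lambda\setminus\{0\}$ is at least $\ell^2/2-|i|^2$. By Lemma 3, these partisans contribute to $W^t\chi(i)$ at most
$$C\tau(t^{-m/2}+\ell^{-m})e^{-c\ell^2/t}\le C\tau\ell^{-m}=CT\,(T/\ell^2)^{m/2}$$
in absolute value. Once $\delta$ is fixed, this is at most $h$ if $\tau$ and $\ell/\sqrt T$ are large enough. Hence
$$W^t\chi(i)\ge\tau W^t(i,0)-h\qquad(t\ge h,\ i\in K_t). \tag{8}$$

*Step 2: the prior converts a first group.* For $h\le t\le Mh$ and $i\in K_t$, (H2) gives $\tau W^t(i,0)\ge cT(M\delta)^{-m/2}$ when $h$ is large. Choose $\delta$ so small that this exceeds $(M+1)\delta T$. Since $S_t\ge-t$, equations (2) and (8) give $K_t\subset A_t$ for $h\le t\le Mh$, whatever the signals.

*Step 3: the converts sustain the growth.* For $t\ge Mh$ and $i\in K_t$, put
$$Y_{t,i}=S_t+2\sum_{s=h}^{t-1}\eta_{s+1}\mathbb P_i(Z_{t-1-s}\in K_s).$$
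This is a sum of $t$ independent variables with values in $[-1,1]$. By Lemma 4 and $q\le q_m$, its mean is at least $2ac_1t\epsilon_t$. Hoeffding's inequality gives
$$\mathbb P(Y_{t,i}\le ac_1t\epsilon_t)\le e^{-ct\epsilon_t^2}=e^{-c\sqrt{ht}}.$$
There are at most $Ct^{m/2}$ sites in $K_t$, and $\sqrt{ht}\ge(h+\sqrt t)/2$. By a union bound, outside an event of probability $Ce^{-ch}$ we have $Y_{t,i}>h$ for all such $t$ and $i$.

Outside that event, suppose $t>Mh$ and $K_s\subset A_s$ for $h\le s<t$. Then (2) and (8) give $x_t(i)\ge Y_{t,i}-h>0$ on $K_t$, which completes the induction. For large $t$, the ball $K_t$ contains a lift of every agent. Thus $1-p\le Ce^{-ch}\le e^{-c'T}$ for some $c'>0$ and all large $\tau$.

*Step 4: the lower bound.* By Lemma 3 and $\ell\ge\sqrt T$, there is a constant $C_0\ge1$ with $\|W^t\chi\|_\infty\le C_0T$ for all $t\ge T$. Let $k=\lfloor C_0T\rfloor+1$. With probability $(1-y_r)^k$, we have $\xi_1=\dots=\xi_k=-1$, and then $x_k<0$ everywhere.

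Independently, with probability $1-y_l/(1-y_l)>0$, we have $S_t\le S_k$ for all $t\ge k$. On both events all signs stay negative forever. Hence $1-p\ge e^{-CT}$. ∎

### Proof of Proposition 1(ii)

Fix a typical signal sequence. It suffices to show that, for all but finitely many societies in the sequence, $D_t$ is eventually empty. Let $d(i)$ be the distance to $\Lambda$, and let $R_t=\sup_{i\in D_t}d(i)$, with $R_t=0$ if $D_t$ is empty. For $1\le t\le\ell^2$, Lemma 3 gives
$$W^t|\chi|(i)\le Ct\,(T/t)^{1+m/2}e^{-c\,d(i)^2/t}. \tag{9}$$

*Step 1: dissent spreads at most diffusively.* I claim that there is $M_0$, depending on the signals but not on the society, such that
$$R_t\le\bar\rho_t:=M_0\,[t(t+T)]^{1/4}\qquad(0\le t\le\ell^2).$$
For $t\le t_0$ this follows from $R_t\le Ct$. Let $t_0<t\le\ell^2$, assume the claim at earlier times, and take $i$ with $d(i)>\bar\rho_t$. Put $\epsilon=aq/8$.

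Since $d(i)^2/t\ge M_0^2\sqrt{1+T/t}$, the right side of (9) is at most $\epsilon t$ for large $M_0$, uniformly in $T/t$. For $s\le(1-\epsilon)t$ we have $\bar\rho_t-\bar\rho_s\ge\epsilon M_0\sqrt t/4$. So for large $M_0$, Chebyshev's inequality gives
$$\mathbb P_i(Z_{t-1-s}\in D_s)\le16m/(\epsilon M_0)^2\le\epsilon .$$
Fewer than $\epsilon t$ values of $s$ remain in (5). Hence $v_t(i)\le5\epsilon t<|X_t|$ by (4), and $i\notin D_t$ by (6). This proves the claim.

*Step 2: there is no dissent at intermediate times.* Index the societies by $k$. Call a sequence of times $(t_k)$, defined for infinitely many $k$, *intermediate* if $T_k\ll t_k\ll\ell_k^2$. Quantities evaluated at $t_k$ refer to society $k$. Let $r$ be the supremum of $\limsup R_{t_k}/\sqrt{t_k}$ over all intermediate sequences. Step 1 gives $r\le M_0$. Define the continuous function
$$I(r_1,r_2)=\int_0^1\mathbb P(|r_1e_1+B_{1-\sigma}|\le r_2\sqrt\sigma)\,d\sigma,\qquad r_1,r_2\ge0.$$

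Suppose $(t_k)$ is intermediate, $i_k\in D_{t_k}$ and $d(i_k)/\sqrt{t_k}\to r'$. I claim that
$$q\le I(r',r). \tag{10}$$
Fix $\epsilon\in(0,\frac12)$. For large $k$, we have $R_s\le(r+\epsilon)\sqrt s$ for all $s\in[\epsilon t_k,t_k]$. Otherwise the offending times would form an intermediate sequence contradicting the definition of $r$.

Thus $D_s$ lies in the balls of radius $(r+\epsilon)\sqrt s$ about $\Lambda$. All these balls, except the one nearest to $i_k$, are at distance at least $\ell_k-O(\sqrt{t_k})\gg\sqrt{t_k}$ from $i_k$. By Chebyshev's inequality and (H3), uniformly for $\sigma=s/t_k\in[\epsilon,1-\epsilon]$,
$$\mathbb P_{i_k}(Z_{t_k-1-s}\in D_s)\le\mathbb P\big(|r'e_1+B_{1-\sigma}|\le(r+\epsilon)\sqrt\sigma\big)+o(1).$$
By (3), the measures $t^{-1}\sum_{s<t}\eta_{s+1}\delta_{s/t}$ converge weakly to $a$ times Lebesgue measure on $[0,1]$. The term (9) is $o(t_k)$. Equations (4)–(6) now give
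$$2aq\le\limsup v_{t_k}(i_k)/t_k\le2aI(r',r+\epsilon)+4\epsilon.$$
Letting $\epsilon\to0$ proves (10).

If $r>0$, its definition supplies such sequences with $r'$ arbitrarily close to $r$. Then (10) gives $q\le I(r,r)=F_m(r)\le q_m$, a contradiction. Hence $r=0$. As $I(0,0)=0<q$, inequality (10) then shows that, along every intermediate sequence, $D_{t_k}$ is empty for large $k$.

*Step 3: dissent does not return.* The sequence $t_k=\lceil\ell_k\sqrt{T_k}\rceil$ is intermediate. For each $\epsilon>0$ and large $k$, Step 2 shows that $D_s$ is empty throughout $[\epsilon t_k,t_k]$. By (5) and (9), $\|v_{t_k}\|_\infty=o(t_k)$.

So for large $k$, $\|v_{t_k}\|_\infty<aqt_k\le|X_t|$ for all $t\ge t_k$. Whenever $D_t$ is empty, $v_{t+1}=Wv_t$, and the supremum norm does not increase. By (6) and induction, $D_t$ is empty for all $t\ge t_k$. ∎

### Proof of Corollary 1

For a random pair, $\limsup_n\mathbb P(\ell\le\delta n^{1/m})\to0$ as $\delta\to0$. Since $\tau^{1/(m+2)}\ll n^{1/m}$, the ratio $\ell/\tau^{1/(m+2)}$ tends to infinity in probability. Apply Proposition 1 conditionally on the locations and average. ∎

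### Proof of Proposition 2

Work on $\mathbb Z_L^m$ without rescaling. Replace a line by the ring with $L=2(n-1)$, on which each partisan has a mirror image. By compactness, it suffices to treat placements whose positions divided by $L$ converge to distinct points, lying in $(0,\frac12)$ in the case of a line. Fix a typical signal sequence.

For integer vectors $\nu\in(-L/2,L/2]^m$, the eigenvalues of $W$ are
$$\lambda_\nu=1-\frac{2(1-b)}m\sum_{j=1}^m\sin^2(\pi\nu_j/L)\ge2b-1.$$
Let $\lambda$ be their common value for $|\nu|=1$. For large $L$ and $|\nu|>1$, we have $1-\lambda_\nu\ge\max\{2(1-\lambda),\,c|\nu|^2/L^2\}$. Hence $|\lambda_\nu|\le\lambda e^{-c|\nu|^2/L^2}$. Since $1-\lambda$ is of order $L^{-2}$, Fourier expansion gives $t_{\rm mix}\le CL^2$.

The entries of $\chi$ sum to zero. So the same expansion gives, for $t\ge L^2$,
$$W^t\chi(i)=\frac{\tau\lambda^t}{bL^m}\Big[\phi(i/L)+o(1)+O\big(e^{-ct/L^2}\big)\Big],$$
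where $o(1)$ refers to $L\to\infty$ and is uniform in $i$ and $t$. Here $\phi$ is a real trigonometric polynomial with frequencies $|\nu|=1$. It is nonzero because the limiting positions are distinct. It changes sign under translation by $(\frac12,\dots,\frac12)$, so $\{\phi>0\}$ has measure $\frac12$.

Fix $q'\in(q,\frac12)$. Taking a superlevel set of $\phi$ gives a set $U$ containing at least a fraction $q'$ of the sites, and constants $\delta>0$ and $k_1\in\mathbb N$, such that for large $L$,
$$W^t\chi\ge\delta\tau L^{-m}e^{-Ct/L^2}\quad\text{on }U,\qquad t\ge k_1L^2.$$
Recall that $\tau\gg L^{m+2}$. For any fixed $k_2>k_1$ and large $L$, this bound exceeds $t$ on $[k_1L^2,k_2L^2]$. By (2), $U\subset A_t$ at those times.

Now let $t>k_2L^2$, and suppose $U\subset A_s$ for $k_1L^2\le s<t$. By (2) and (7), every site satisfies
$$x_t(i)-W^t\chi(i)\ge S_t+2q'\sum_{s=1}^t\eta_s-k_1L^2-4t_{\rm mix}\ge a(q'-q)t .$$
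The last inequality follows from (3) if $k_2$ and $L$ are large. Thus $U\subset A_t$, and the display holds for all later $t$ by induction. Since $W^t\chi$ is bounded in $t$, every $x_t(i)$ tends to $+\infty$. ∎

### Proof of Proposition 3

Fix a typical signal sequence. Constants may now also depend on it, on $\kappa$ and on the degree bound. Take $z=\pm\frac12$, or $z=0$ in the undirected bounded-degree case. I show that $D_t$ is eventually empty for all but finitely many societies.

Let $\bar v_t=\pi^\top v_t$, so that $\bar v_0=\omega/b$. By (5), (6) and Markov's inequality,
$$\bar v_{t+1}=\bar v_t+2\eta_{t+1}\pi(D_t)\le\bar v_t\Big(1+\frac{2\eta_{t+1}}{|X_t|}\Big), \tag{11}$$
where the inequality requires $X_t\ne0$.

First, $\bar v_{t_0}\le C\omega$. For $z=\pm\frac12$ this follows from (11), since $|X_t|\ge\frac12$. For $z=0$, dissenters before time $t_0$ lie within $t_0$ links of a partisan, and $\pi$ is proportional to degree. Hence $\pi(D_t)\le C\omega$ at those times.

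Next, (3), (4) and summation by parts give
$$\sum_{s=t_0}^{t-1}\frac{2\eta_{s+1}}{|X_s|}\le\Big(\frac1q+o(1)\Big)\log t.$$
As $1+\kappa>1/q$, inequality (11) yields $\bar v_t\le C\omega t^{1+\kappa}$ for $t\ge t_0$. Set $t_1=t_0+\lceil16t_{\rm mix}/(aq)\rceil$. By hypothesis, $\bar v_{t_1}\le aqt_1/4$ for all but finitely many societies.

Suppose $t\ge t_1$ and $\bar v_t\le aqt/4$. By (7), $w_t\le\bar v_t+4t_{\rm mix}\le aqt/2$ everywhere. Then (4) and (6) give
$$D_t\subset\{i:W^t|\chi|(i)\ge aqt/2\}. \tag{12}$$
Markov's inequality gives $\pi(D_t)\le2\bar v_0/(aq)$. Once $\omega$ is small, it follows that $\bar v_{t+1}\le aq(t+1)/4$. Thus (12) holds for all $t\ge t_1$, and its right side is empty for large $t$.

The case $z=0$ proves $p\to p_0$. In general, since (1) preserves order, the actual society lies between those started at $\chi-\frac12\mathbf 1$ and $\chi+\frac12\mathbf 1$. The cases $z=\pm\frac12$ and the proof of Lemma 1 give the bounds $p_\pm$. ∎

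### Proof of Corollary 2

For a random pair, $\mathbb E\omega=2\tau/n$. In (i), therefore, $\omega t_{\rm mix}^\kappa\to0$ in probability for every $\kappa$, and Proposition 3 applies.

If the conclusion of (ii) failed, then $t_{\rm mix}\le n^{q/(1-q)-\delta}$ along a subsequence, for some $\delta>0$. Along it, $\omega t_{\rm mix}^\kappa\to0$ in probability for $\kappa$ slightly above $(1-q)/q$. Proposition 3 would give $\limsup p\le p_+<1$ on that subsequence. ∎

### Proof of Proposition 4

By symmetry and Appendix A.3, an agent of height $j$ has influence at most $2^{j-J}/\Theta_j\le2^{1-J}\le4/n$.

Let $i_R$ and $i_L$ be the right and left partisans. Let $H_j$ be the full subtree of height $j$ containing $i_R$, taken to be the whole society when $j\ge J$. Fix $h_0$ and put $J'=\lfloor J/2\rfloor$. With probability at least $1-2^{-h_0}-o(1)$, the height of $i_R$ is at most $h_0$ and $i_L\notin H_{J'-1}$. Since $h_0$ is arbitrary, it suffices to treat such placements.

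Fix a typical signal sequence and $\epsilon\in(0,\frac12)$ with $(1-2\epsilon)(\frac12-\epsilon)>q+\epsilon$. Put $t_j=j\Theta_j$, and now let $K_t=H_j$ for $t_j\le t<t_{j+1}$ and $j>h_0$.

*Step 1: contact with earlier converts.* For all large $t$, uniformly in $J$,
$$\mathbb P_i(Z_{t-1-s}\in K_s)\ge\tfrac12-\epsilon\qquad\big(i\in K_t,\ \epsilon t\le s\le(1-\epsilon)t-1\big). \tag{13}$$
To see this, let $t_j\le t<t_{j+1}$, and assume $K_s$ is not the whole society. If $s\ge t_j$, then $K_s=H_j$ and $\epsilon t_j\le t-1-s\le t_{j+1}$. The first case of Lemma 5 applies at height $j+1$.

If $s<t_j$, then $t<t_j/\epsilon$ and $s\ge\epsilon t_j\ge t_{j-1}$. So $K_s=H_{j-1}$ and $\epsilon t_j\le t-1-s\le t_j/\epsilon$. The second case of Lemma 5 applies at height $j$.

By (3) and (13), there is $t_*$, independent of $J$ and $\tau$, such that
$$S_t+2\sum_{\epsilon t\le s<t}\eta_{s+1}\mathbb P_i(Z_{t-1-s}\in K_s)\ge a\epsilon t\qquad(t\ge t_*,\ i\in K_t). \tag{14}$$
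Enlarge $t_*$ so that $\epsilon t_*\ge t_{h_0+3}$.

*Step 2: the opposing partisan.* For $i\in K_t=H_j$ we have $W^t(i,i_L)\le2t/\Theta_{J'}$. If $j<J'$, this follows from (F1), because the walk must reach height $J'$. If $j\ge J'$, the bound exceeds 1. Now $\Theta_{J'}\ge2^{J'(J'-1)/2}$ grows faster than every power of $n$. For large $J$, the left partisan therefore lowers $W^t\chi(i)$ by at most $a\epsilon t/2$.

*Step 3: induction.* Let $\epsilon t_*\le t\le t_*$ and $i\in K_t=H_j$. The walk can reach $i_R$ within $H_j$ in at most $2j+1\le t$ steps and then wait there. So $W^t(i,i_R)$ is bounded below independently of $J$. Since $\tau\to\infty$, equation (2) gives $K_t\subset A_t$ at these times for large $J$.

For $t>t_*$, induction using (2), (14) and Step 2 gives $x_t\ge a\epsilon t/2>0$ on $K_t$. As $K_t$ is eventually the whole society, the less-biased consensus forms. ∎
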